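# Counting the spurious wells of nonsmooth blind deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind deconvolution can be posed as minimizing the $\ell_1$ misfit of $m$ bilinear measurements over $\mathbb R^{d_1}\times\mathbb R^{d_2}$. For Gaussian measurements, Díaz showed that the spurious stationary points of this objective gather near a subspace of codimension two. We ask how many traps are hidden there. Suppose the two dimensions are comparable and the ratio $m/(d_1+d_2)$ lies between a large constant and a small power of the dimension. We prove that, with high probability, the objective has $\binom{d_1+d_2}{d_1}^{1/2+o(1)}$ disjoint wells, where $o(1)$ vanishes as the ratio grows. Each well contains a local minimizer, and its depth is bounded below in terms of the ratio alone. In particular, no large constant oversampling ratio makes the landscape benign.

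## 1 Introduction

Low-rank recovery problems are commonly solved by local search on a factored objective. For least-squares objectives, the usual explanation of this success is that, with enough random measurements, every local minimizer is global. Objectives built on the absolute loss tolerate outliers and allow fast local convergence, but much less is known about their global geometry.

We study this geometry for real blind deconvolution. The task is to recover $(\bar w,\bar x)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$, up to scaling, from $y_i=\langle a_i,\bar w\rangle\langle b_i,\bar x\rangle$, where the $a_i$ and $b_i$ are independent standard Gaussian vectors. Charisopoulos, Davis, Díaz and Drusvyatskiy [1] proposed minimizing

$$f_S(w,x)=\frac1m\sum_{i=1}^m|\langle a_i,w\rangle\langle b_i,x\rangle-y_i| .$$

Díaz [2] proved that every spurious stationary point of the population objective $\mathbb Ef_S$ satisfies $w\perp\bar w$, $x\perp\bar x$ and $wx^\top=0$. He also showed that bounded spurious stationary points of $f_S$ are nearly zero or nearly orthogonal to the signal once $m$ is a large multiple of $d=d_1+d_2$.

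Viewed as matrices, all the spurious points of the population objective are the single point $0$, which is not a local minimizer. What does sampling turn this point into? We show that it breaks into exponentially many wells, and we determine the exponent.

### 1.1 Main contributions

Normalize $\|\bar w\|=\|\bar x\|=1$. To remove the scaling symmetry, regard $f_S$ as a function of $Z=wx^\top$ on the set $\mathcal M$ of matrices of rank at most one. A *well of depth* $h>0$ is a nonempty, bounded, relatively open set $O\subset\mathcal M$ with

$$\inf_{\partial O}f_S\ge\inf_Of_S+h .$$

Every well contains a local minimizer on $\mathcal M$, and each factorization of that matrix is a local minimizer in $(w,x)$. Let $\mathcal N(h)$ be the largest number of pairwise disjoint wells of depth $h$.

**The count.** Let $d_1\asymp d_2$ and $C_0d\le m\le d^{1+c_0}$. Theorems 3.1 and 4.1 show that, with probability at least $1-2/m$,

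$$\log\mathcal N(h)=\frac12\log\binom{d_1+d_2}{d_1}+O\!\left(\frac{d}{\log(m/d)}\right)\qquad\text{for all }e^{-\sqrt d}\le h\le(d/m)^3 .$$

For $d_1=d_2$ there are thus about $2^{d_1}$ wells, and the leading exponent does not depend on $m$. To leading order, the count is the square root of the degree of the variety of rank-one matrices. This recalls the square-root law for real zeros of random polynomial systems [3].

**Stability.** When $m/d$ is fixed, the depth does not shrink with the dimension. The wells therefore survive every uniform perturbation of $f_S$ of size $(d/m)^3/3$, including Huber smoothing with a small fixed parameter. Since $f_S$ is nonincreasing along the subgradient flow, each well also traps an open set of initial points.

### 1.2 Related work

The analysis in [2] follows that of Davis, Drusvyatskiy and Paquette [4] for phase retrieval, and Ruan [5] sharpened the underlying concentration of subdifferentials. These works locate empirical stationary points without deciding whether any spurious one is a local minimizer.

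The closest result is due to Wang, Díaz and Jiang [6]. They prove that $\ell_1$ phase retrieval, in any fixed dimension at least four, has a spurious local minimizer with probability at least $0.136$ as the sample size tends to infinity. Their minimizers arise along a sphere of population saddles. They conjecture that other low-rank problems behave similarly, and they leave growing dimension open. Here no such sphere exists in $\mathcal M$, the sample size may be proportional to the dimension, and we obtain matching bounds with probability tending to one.

For the least-squares loss with the same measurements, McRae [7] proved that there are no spurious local minimizers when $m\gtrsim d\log d$. So for $d\log d\lesssim m\le d^{1+c_0}$, the same data give a benign $\ell_2$ landscape and an $\ell_1$ landscape with exponentially many wells.

Kac–Rice calculations for smooth empirical risks [8, 9, 10] bound expected numbers of critical points, which does not establish existence. For second moments of such counts in spin glasses, see Subag [11]. Franz, Sclocchi and Urbani [12] found, by physics methods, that minima of a piecewise linear perceptron have as many vanishing residuals as unknowns. Our wells have a similar structure.

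We borrow two further ideas. The proximal description of residuals comes from high-dimensional robust regression [13, 14]. Boosting a weak second moment bound by concentration goes back to Frieze [15]; see [16] for its use with stable local optima.

### 1.3 Outline

Section 2 fixes notation and states two tools. Section 3 constructs the wells, and Section 4 gives the matching upper bound. Section 5 lists open questions. The technical proofs are in the appendices.

## 2 Preliminaries

Throughout, $\Lambda\ge1$ is fixed and

$$\Lambda^{-1}\le d_1/d_2\le\Lambda,\qquad C_0d\le m\le d^{1+c_0},\tag{1}$$

where $C_0$ is sufficiently large and $c_0>0$ sufficiently small in terms of $\Lambda$. The constants $c,C$, and those in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $\Lambda$. For $j\in\{1,2\}$ put $\bar j=3-j$ and

$$n_j=d_j-3,\quad n=n_1+n_2,\quad \epsilon=\sqrt{n/m},\quad L=\log(1/\epsilon),\quad\eta=L^{-2},$$

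$$M_j=n_j+\eta n,\quad M=M_1+M_2,\quad\kappa_j=\frac{M_j}{\sqrt{mM}}\asymp\epsilon,\quad\Sigma=\frac12\sum_jn_j\log\frac n{n_j}.$$

Stirling's formula gives $\Sigma=\frac12\log\binom d{d_1}+O(\log d)$. By (1), we may assume that $\epsilon$ is small and that $1/m$ is below any prescribed power of $\epsilon$. The symbol $\widetilde O$ hides powers of $L$.

**Gaussian matrices.** Rotate so that $\bar w$ and $\bar x$ are first basis vectors, both denoted $e_1$. Let $A_1,A_2$ have rows $a_i,b_i$, and set $\beta_j=A_je_1$, so that $y_i=\beta_{1,i}\beta_{2,i}$. Write $(A_j)_T$ for the submatrix with rows in $T$. We call the data *regular* if:

- **(R1)** all singular values of $A_j$ are $\sqrt m(1+O(\epsilon))$;
- **(R2)** $\|(A_j)_T\|^2\lesssim(n+|T|)L$ for every $T\subset[m]$;
- **(R3)** $|u_1^\top A_1^\top\operatorname{diag}(\operatorname{sign}y)A_2u_2|\lesssim\epsilon m$ for all unit vectors $u_j\perp e_1$.

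Standard singular value bounds [17] give regularity with probability $1-e^{-n}$. For (R2) take a union bound over $T$, and for (R3) condition on $A_2$ and $\beta_1$. With larger constants, regularity survives perturbations of operator norm $O(\sqrt n)$ that fix $\beta_1,\beta_2$.

The next lemma uses an averaging argument of Sankar, Spielman and Teng [18].

**Lemma 2.1.** *Let $G$ be a standard Gaussian $N\times k$ matrix, $B$ a fixed matrix, and $1\le p\le\min\{k,(N-k)/4\}$ an integer. Then $\mathbb P(\sigma_{\min}(B+G)\le x)\le(Ckx^2/p^2)^p$.*

**A proximal change of variables.** For $\tau>0$, let $\psi(r)=\max_{|\lambda|\le1}(\lambda r-\tau\lambda^2/2)$ be the Huber function. Given $t\in\mathbb R$ and $z\in\mathbb R^2$, define

$$\lambda=\psi'(z_1z_2-t),\quad g_j=\lambda z_{\bar j},\quad\chi=\mathbf 1\{|\lambda|<1\},\quad P(k;z)=1+\chi\,\frac{k_1z_2^2+k_2z_1^2}\tau .$$

We call $z$ *active* if $\chi=1$, that is, if $|z_1z_2-t|<\tau$. Primes refer to a second point $z'$ with the same $t$. For any quantity $x$, we write $x^\pm=(x\pm x')/\sqrt2$.

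**Lemma 2.2.** *Each of the following maps is a locally bi-Lipschitz bijection, and the Jacobian formulas hold almost everywhere.*

1. **One point.** *Let $0<k_j\le k_*\le1/2$ and $\xi_j=z_j+k_jg_j$. The Jacobian $J$ of $z\mapsto\xi$ is $1-k_1k_2$ if $\chi=0$, and $e^{O(k_*)}P(k;z)$ if $\chi=1$.*
2. **Two points.** *Take four parameters $0<k_j^\pm\le k_*\le1/2$, and set $\xi_j^\pm=z_j^\pm+k_j^\pm g_j^\pm$ and $\bar k_j=(k_j^+k_j^-)^{1/2}$. The Jacobian of $(z,z')\mapsto(\xi,\xi')$ satisfies $J^k\ge e^{-Ck_*}P(\bar k;z)P(\bar k;z')$. If $\chi=\chi'=0$, then $J^k=e^{O(k_*^2)}$. If also $\lambda=\lambda'$, then $J^k=\prod_\pm(1-k_1^\pm k_2^\pm)$.*
3. **One block.** *If instead $k_2^\pm=0$ and $k_1^\pm>0$ are arbitrary, then $J^k\ge P(\bar k;z)P(\bar k;z')$.*

Both lemmas are proved in Appendix A.

## 3 Existence of wells

**Theorem 3.1.** *Assume (1). With probability at least $1-e^{-m^{2/3}}$, the function $f_S$ has at least*

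$$\binom d{d_1}^{1/2}\exp\left(-\frac{Cd}{\log(m/d)}\right)$$

*pairwise disjoint wells of depth $(d/m)^3$. Every matrix in these wells has norm $\asymp\sqrt{d/m}/\log(m/d)$, so the local minimizers they contain are spurious.*

We look for nearly stationary points at which slightly more than $d$ residuals nearly vanish. The kinks of these residuals will outweigh the negative curvature in the direction of the signal. In this section and its proofs, $\tau=\epsilon^3$.

### 3.1 A model for one measurement

Let $\beta_1,\beta_2,\xi_1,\xi_2$ be independent standard Gaussians. For a scale $s>0$, put $t=\beta_1\beta_2/s$ and let $z$ solve $\xi_j=z_j+\kappa_jg_j$. Define

$$v_j=\mathbb Eg_j^2,\qquad\theta_j=\frac{\chi\kappa_jz_{\bar j}^2}{\tau+\kappa_1z_2^2+\kappa_2z_1^2}.$$

We call the measurement *flipped* if $\lambda\ne-\operatorname{sign}t$. We call it *firm* if $|\lambda|\le1-\eta^2$ and $\eta^2\le|z_1|,|z_2|\le L$. Firm measurements are active, and active ones are flipped. The next lemma is proved in Appendix A.

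**Lemma 3.2.** *There is $s\asymp\epsilon/L$ for which the following hold.*

1. **Balance.** $\mathbb E\lambda z_1z_2=\mathbb Eg_j\beta_j=0$, $\;v_j=1+O(\epsilon)$, *and* $\mathbb E\operatorname{sign}(t)z_1z_2\gtrsim\epsilon$.
2. **Counts.** $m\mathbb E\theta_j=M_j+O(\epsilon n)$. *Both $m\mathbb P(\text{active})$ and $m\mathbb P(\text{firm})$ equal $M+O(\eta^2n)$. Moreover, $\mathbb P(\text{flipped}\mid\xi)\lesssim\epsilon(1+\|\xi\|^2)$.*

We fix this value of $s$.

### 3.2 Admissible points

Let $\mathbb S$ be the set of pairs $u=(u_1,u_2)$ of unit vectors orthogonal to $e_1$, with uniform probability measure $du$. To $u$ we associate $Z=u_1u_2^\top$ and $z_j=A_ju_j$. Taking $t_i=y_i/s$ defines vectors $\lambda,g_j,\theta_j\in\mathbb R^m$ coordinatewise. Let $\Pi_j$ project onto $\{e_1,u_j\}^\perp$.

Given numbers $V_j=mv_j+O(m^{2/3})$, we call $u$ *admissible* if the following hold.

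- **(A1) Regularity.** The data are regular.
- **(A2) Typical statistics.** The numbers of active, firm and flipped indices are within $m^{2/3}$ of $m$ times their probabilities in the model. The sums over $i$ of $\theta_j$, $g_j\beta_j$ and $\operatorname{sign}(t)z_1z_2$ are within $m^{2/3}$ of $m$ times their means.
- **(A3) Near stationarity.** $|\langle z_j,g_j\rangle|\le m^{1/3}$, $\;\|\Pi_jA_j^\top g_j\|\le\sqrt m$, and $|\|g_j\|^2-V_j|\le1$.
- **(A4) Rigidity.** For every $Z'\in\mathcal M$ with $\|Z'-Z\|_F\le\sqrt\epsilon$, at least $\eta n/10$ firm indices satisfy $|a_i^\top(Z'-Z)b_i|\ge L^{-C}\|Z'-Z\|_F$.

**Lemma 3.3.** *There is $\delta=\epsilon^2L^{-C}$ such that, if $u$ is admissible, then $f_S(sZ')\ge f_S(sZ)+3(d/m)^3$ for all $Z'\in\mathcal M$ with $\|Z'-Z\|_F=\delta$.*

*Proof.* Any $Z'\in\mathcal M$ at distance $\delta\le\sqrt\epsilon$ from $Z$ can be written as

$$Z'-Z=X+E,\qquad X=x_0u_1u_2^\top+x_1u_2^\top+u_1x_2^\top,\qquad E=\frac{x_1x_2^\top}{1+x_0},\tag{2}$$

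with $x_j\perp u_j$, $\|X\|_F\asymp\delta$ and $\|E\|\lesssim\delta^2$. Let $r_i=a_i^\top Zb_i-t_i$, and define $r_i'$ likewise. Then

$$\frac ms\big(f_S(sZ')-f_S(sZ)\big)=\sum_i(|r_i'|-\lambda_ir_i')-\sum_i(|r_i|-\lambda_ir_i)+\sum_i\lambda_ia_i^\top(X+E)b_i .$$

The terms of the first sum are nonnegative, and they are at least $\eta^2|r_i'|$ at firm indices. By (A4), this sum is at least $L^{-C_1}n\delta-O(\tau n)$ for a constant $C_1$. The second sum is $O(\tau n)$. The third is $O(m^{2/3}\delta+m\delta^2)$ by (A1)–(A3).

For $\delta=\epsilon^2L^{-C_1-1}$, the positive term dominates. The increase in $f_S$ is then at least $\epsilon^5L^{-C}\ge3(d/m)^3$. ∎

We count admissible points with a weight. Let $J_i$ be the one-point Jacobian of measurement $i$ with $k=\kappa$, and set

$$W(u)=\prod_{i=1}^mJ_i\;\prod_{j=1}^2(1+\|g_j\|^2)^{\frac{n_j+1}2}\exp\Big(-\kappa_j\langle z_j,g_j\rangle-\frac{\kappa_j^2}2\|g_j\|^2-\frac12\|\Pi_jA_j^\top g_j\|^2\Big).$$

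Define the random measure $\nu(du)=W(u)\mathbf 1\{u\text{ admissible}\}\,du$. The next two results are proved in Appendices B and C.

**Proposition 3.4 (First moment).** *The numbers $V_j$ can be chosen so that $\mathbb E\,\nu(\mathbb S)\ge m^{-2}$.*

**Proposition 3.5 (Second moment).** *We have $\mathbb E\,\nu(\mathbb S)^2\le e^{Cm^{2/3}}$ and*

$$\mathbb E\,(\nu\otimes\nu)\{\|Z-Z'\|_F\le4\delta\}\le e^{-\Sigma+Cn/L}.$$

*Proof of Theorem 3.1.* By the Paley–Zygmund inequality, $\nu(\mathbb S)\ge m^{-2}/2$ with probability at least $e^{-Cm^{2/3}}$. By Markov's inequality, the close pairs in Proposition 3.5 have mass at most $e^{-\Sigma+Cn/L}$, except with probability $e^{-n/L}$. Since $n/L\gg m^{2/3}$, both bounds hold on an event $\mathcal A$ of probability at least $e^{-Cm^{2/3}}$.

On $\mathcal A$, take a maximal family $Z_1,\dots,Z_N$ of matrices of admissible points with mutual distances greater than $2\delta$. Partition the admissible points according to the nearest $Z_l$. Cauchy–Schwarz gives

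$$\nu(\mathbb S)^2\le N\,(\nu\otimes\nu)\{\|Z-Z'\|_F\le4\delta\},$$

so $N\ge e^{\Sigma-Cn/L}$. By Lemma 3.3, the balls of radius $s\delta$ around the points $sZ_l$ are disjoint wells of depth $3(d/m)^3$.

By Gaussian isoperimetry, with probability at least $1-e^{-m^{2/3}}$ the data lie within Frobenius distance $Cm^{1/3}$ of some data in $\mathcal A$. By (R1), the two objectives then differ by $O(m^{-1/6})\le(d/m)^3$ on the unit ball of $\mathcal M$. The same balls are therefore wells of depth $(d/m)^3$ for the actual data. ∎

## 4 Number of wells

The exponent in Theorem 3.1 cannot be improved, even if far shallower wells are counted.

**Theorem 4.1.** *Assume (1). With probability at least $1-1/m$,*

$$\mathcal N\big(e^{-\sqrt d}\big)\le\binom d{d_1}^{1/2}\exp\left(\frac{Cd}{\log(m/d)}\right).$$

The bound covers all of $\mathcal M$, with no restriction on the location of the wells. The proof is in Appendix D. After slight smoothing and any small linear tilt, each well still contains a local minimizer. The area formula then bounds the number of wells by an integral of a Hessian determinant. At a local minimizer almost $d$ measurements must be active, which allows us to compare this determinant with the Jacobian in Lemma 2.2.

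## 5 Conclusions

Sampling turns the one spurious matrix of the population objective into about $\binom d{d_1}^{1/2}$ wells. The success of randomly initialized subgradient methods observed in [2] therefore cannot be explained by a benign landscape in the range (1). Our results do not contradict those experiments, since the wells we construct occupy a small region near the zero matrix.

Two questions remain. First, Theorem 4.1 does not count local minimizers whose wells are shallower than $e^{-\sqrt d}$. Second, the concentration step in Theorem 3.1 limits us to $m\le d^{1+c_0}$, and we do not know how long the wells persist beyond that range.

## A Proofs of Lemmas 2.1, 2.2 and 3.2

*Proof of Lemma 2.1.* Let $X=B+G$, and let $w$ be a unit vector. The reciprocal of $w^\top(X^\top X)^{-1}w$ is the squared distance from $Xw$ to $X(w^\perp)$. Given the restriction of $X$ to $w^\perp$, this is a noncentral chi-square variable with more than $4p$ degrees of freedom. Hence

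$$\mathbb E\big(w^\top(X^\top X)^{-1}w\big)^p\le(2p)^{-p}.$$

Averaged over uniform $w$, the left side is at least $\mathbb Ew_1^{2p}\cdot\mathbb E\sigma_{\min}(X)^{-2p}$. Since $\mathbb Ew_1^{2p}\ge(cp/k)^p$, Markov's inequality finishes the proof. ∎

*Proof of Lemma 2.2.* The function $\psi(z_1z_2-t)$ has gradient $g$. It is convex in $z_1$, and it becomes jointly convex after adding $\|z\|^2/2$. Each map is thus the inverse of a proximal map, taken in the first block in item 3, and so is a locally bi-Lipschitz bijection.

The Hessian is

$$\lambda\begin{pmatrix}0&1\\1&0\end{pmatrix}+\frac\chi\tau\begin{pmatrix}z_2\\z_1\end{pmatrix}\begin{pmatrix}z_2\\z_1\end{pmatrix}^{\!\top}.$$

The formulas for inactive points follow directly. Dropping the first summand changes the Jacobian by a factor $e^{O(k_*)}$ in items 1 and 2. In item 3 it changes nothing, because the derivative is block triangular. This proves item 1.

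For two points, the remaining determinant is $\det(I_2+Q/\tau)$, where

$$Q=D_2K_1D_2+D_1K_2D_1,\qquad D_j=\operatorname{diag}(\chi z_j,\chi'z_j'),$$

and $K_j$ has eigenvalue $k_j^\pm$ on $(1,\pm1)$. Let $\alpha_j\ge\bar k_j$ and $\omega_j$ be the diagonal and off-diagonal entries of $K_j$. The diagonal entries of $Q$ are at least $\chi(\bar k_1z_2^2+\bar k_2z_1^2)$ and its primed version. If both points are active, then

$$\det Q\ge\bar k_1^2z_2^2z_2'^2+\bar k_2^2z_1^2z_1'^2+(\alpha_1\alpha_2-|\omega_1\omega_2|)(z_2^2z_1'^2+z_1^2z_2'^2).$$

Since $\alpha_1\alpha_2-|\omega_1\omega_2|\ge\bar k_1\bar k_2$, this is at least the product of those two lower bounds. Expanding $\det(I_2+Q/\tau)$ completes the proof. ∎

*Proof of Lemma 3.2.* The density of $\beta_1\beta_2$ is even, decreases in $|y|$, and is $\asymp\log(1/|y|)$ near zero. Let $s\in[\epsilon/L^2,\epsilon]$. Then $t$ has density $\gtrsim sL$ on $[-100,100]$, and every interval of length $x\ge\epsilon^2$ has probability $\lesssim sLx$.

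Solving the linear system $\xi_j=z_j+\kappa_j\lambda z_{\bar j}$ gives $\|z-\xi\|\lesssim\epsilon\|\xi\|$ and

$$z_1z_2=\xi_1\xi_2-\lambda(\kappa_1\xi_2^2+\kappa_2\xi_1^2)+O(\epsilon^2\|\xi\|^2).\tag{3}$$

So $\lambda=\operatorname{sign}(\xi_1\xi_2-t)$ unless $|\xi_1\xi_2-t|\lesssim\epsilon(1+\|\xi\|^2)$. By the symmetry of $t$,

$$\mathbb E\lambda z_1z_2=\mathbb E\big[|\xi_1\xi_2|\mathbf 1\{|t|\le|\xi_1\xi_2|\}\big]-\kappa_1-\kappa_2+O(\epsilon^2L).$$

The first term is $\asymp sL$. By continuity, the left side vanishes at some $s\asymp\epsilon/L$. For this $s$,

$$\mathbb P(\text{active}\mid\xi)\lesssim\epsilon^2(1+\|\xi\|^2),\qquad\mathbb P(\text{flipped}\mid\xi)\lesssim\epsilon(1+\|\xi\|^2).\tag{4}$$

From (3) and (4) we get $v_j=1+O(\epsilon)$ and $\mathbb E\operatorname{sign}(t)z_1z_2=\kappa_1+\kappa_2+O(\epsilon^2)$. Also $\mathbb Eg_j\beta_j=0$, since $g$ is odd in $\xi$.

Since $\mathbb Ez_jg_j=0$, we have $\mathbb E\xi_jg_j=\kappa_jv_j$. Gaussian integration by parts then gives

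$$\kappa_j^2v_j=\mathbb E\,\xi_j(\xi_j-z_j)=\mathbb E(1-\partial z_j/\partial\xi_j).$$

Inverting the derivative of $z\mapsto\xi$ shows that the last integrand is $-\kappa_1\kappa_2+O(\epsilon^4)$ if $\chi=0$, and $\theta_j+O(\epsilon)$ if $\chi=1$. Therefore

$$m\mathbb E\theta_j=m\kappa_j(\kappa_1+\kappa_2)+O(m\epsilon^3)=M_j+O(\epsilon n).$$

Given $\xi$, a value $\lambda\in(-1,1)$ occurs exactly when $t=z_1z_2-\tau\lambda$, with $z$ the solution of the linear system. This function of $\lambda$ has Lipschitz constant $O(\epsilon(1+\|\xi\|^2))$. Hence $\mathbb P(1-\eta^2<|\lambda|<1)\lesssim\epsilon^2\eta^2$.

By (4), the same bound holds for being active with some $|z_j|\notin[\eta^2,L]$. Finally, $\theta_1+\theta_2=1-O(\epsilon)$ at firm points. The remaining two counts follow. ∎

## B Proof of Proposition 3.4

Fix $u$. By Lemma 2.2 and a Gaussian integral, $W(u)$ is the density of a probability law $\mathbb P_u$ for the data. Under this law, the rows of $(\beta_1,\beta_2,z_1,z_2)$ are independent copies of the model in Section 3.1. Moreover,

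$$A_j\Pi_j=(I+g_jg_j^\top)^{-1/2}\widetilde A_j\Pi_j,\tag{5}$$

where the $\widetilde A_j$ are independent standard Gaussian matrices with $\widetilde A_je_1=\beta_j$ and $\widetilde A_ju_j=\xi_j$. By rotation invariance, $\mathbb E\nu(\mathbb S)=\mathbb P_u(u\text{ admissible})$.

With probability $1-e^{-cn}$, we have $\|\Pi_jA_j^\top g_j\|\lesssim\sqrt n$ and

$$\|A_j-\widetilde A_j\|\le\kappa_j\|g_j\|+\|\Pi_j\widetilde A_j^\top g_j\|/\|g_j\|\lesssim\sqrt n .$$

So (A1) holds with suitable constants. By Chebyshev's inequality, (A2) and the bounds $|\|g_j\|^2-mv_j|\le m^{2/3}$ fail with probability $O(m^{-1/3})$.

**Claim 1.** *Condition (A4) fails with $\mathbb P_u$-probability $O(m^{-1/3})$.*

*Proof.* Let $F$ be the set of firm indices and $p=\lfloor\eta n/4\rfloor$. Let $B$ be the matrix of the map $X\mapsto(a_i^\top Xb_i)_{i\in F}$, for $X$ as in (2). It has three *special* columns, $z_1z_2$, $\beta_1z_2$ and $\beta_2z_1$. Its other $n+2$ columns come from $\operatorname{diag}(z_{\bar j})A_j\Pi_j$. We show that

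$$\sigma_{\min}(B_{F'})\ge L^{-C}\sqrt n\quad\text{for all }F'\subset F\text{ with }|F\setminus F'|=p.\tag{6}$$

Consider the three events that a measurement is firm and $(z_1,z_2,\beta_1,\beta_2)$ is within $1/100$ of $(1,1,1,0)$, $(1,1,-1,0)$ or $(1,1,0,1)$. For $\xi$ near $(1,1)$, formula (3) gives an interval of $t$ of length $\gtrsim\epsilon$ on which $|\lambda|\le1/2$. Thus each event has probability $\gtrsim s\epsilon$.

By Chebyshev's inequality, each event occurs at $\gtrsim n/L\gg p$ indices, outside probability $O(m^{-1/3})$. The vectors $(1,1,0)$, $(1,-1,0)$ and $(1,0,1)$ are linearly independent. So the special columns of every $B_{F'}$ have least singular value $\gtrsim\sqrt{n/L}$.

Now condition on $\beta$ and $z$, and fix $F'$. Project $\mathbb R^{F'}$ orthogonally to the special columns and to the two vectors $\operatorname{diag}(z_{\bar j})g_j$. By (A2), the remaining dimension is at least $n+2+4p$.

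By (5), the other $n+2$ columns become independent Gaussian vectors with covariances $\succeq\eta^4I$. They therefore form $\eta^2$ times a standard Gaussian matrix, plus an independent matrix. By Lemma 2.1, their least singular value is at least $\eta^4\sqrt n$, except with probability $(C\eta^2)^p$. There are at most $(C/\eta)^p$ choices of $F'$, so this holds for all of them outside probability $e^{-p}$.

Before projection, these columns have operator norm $\widetilde O(\sqrt n)$ by (R2). Combining this with the two lower bounds gives (6).

By (6), at least $p$ entries of $BX$ have size at least $L^{-C}\|X\|_F$. The remainder in (2) satisfies

$$\sum_{i\in F}|a_i^\top Eb_i|\lesssim nL\sqrt\epsilon\,\|X\|_F$$

by (R2). It can therefore halve at most $p/2$ of those entries, which proves (A4). ∎

The sum $\langle z_j,g_j\rangle=\sum_i\lambda_iz_{1,i}z_{2,i}$ is centered. By the Berry–Esseen theorem, it has size at most $m^{1/3}$ with probability $\gtrsim m^{-1/6}$. This dominates all the failure probabilities above. Pigeonholing over $O(m^{4/3})$ integer pairs $(V_1,V_2)$ finishes the proof. ∎

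## C Proof of Proposition 3.5

### C.1 A bound for pairs

For a pair $u,u'$, define

$$q_j=\langle u_j,u_j'\rangle,\qquad S_j^\pm=1\pm q_j,\qquad U_j^\pm=\frac{1+\|g_j^\pm\|^2}{mv_jS_j^\pm},\qquad\gamma_\pm=(U_1^\pm U_2^\pm)^{-1/2}.$$

Since $\nu$ is invariant under $u\mapsto-u$, we may assume $q_1+q_2\ge0$.

We first record two consequences of admissibility. By (A2), both $Z$ and $Z'$ have inner product $\gtrsim\epsilon m$ with the matrix in (R3). Hence $2(1+q_1q_2)=\|Z+Z'\|_F^2\gtrsim1$. Since $S_1^+S_2^+\ge1+q_1q_2$, we get $S_j^+\asymp1$.

Next, let $T$ be the set of indices flipped for $u$ or $u'$, so that $|T|\lesssim\epsilon m$. Outside $T$ we have $|g_j^\pm|=|z_{\bar j}^\pm|$. Writing $\|\cdot\|_T$ for the norm of the restriction to $T$, (R1) and (R2) give

$$U_j^\pm\ge\frac{(1-C\epsilon L)S_{\bar j}^\pm+\|g_j^\pm\|_T^2/(2m)}{S_j^\pm}.\tag{7}$$

In particular, $U_j^+\asymp1$ and $\gamma_\pm\le1+C\epsilon L$.

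Let $k=(k_j^\pm)$ be as in item 2 or 3 of Lemma 2.2. Define a law $\mathbb P_q^k$ with $m$ independent rows as follows. In each row, the pairs $(\xi_j,\xi_j')$ are standard Gaussians with correlation $q_j$, independent of each other and of $t$. The pair $(z,z')$ is their preimage under the two-point map.

**Lemma C.1.** *Let $\mathcal E$ be a condition on $(q,z,z',y)$. The expected $\nu\otimes\nu$ mass of the pairs satisfying $\mathcal E$ is at most $e^{Cm^{2/3}}\sup_q\mathbb E_q^k[\mathbf 1_{\mathcal E}\,e^\Gamma]$, where*

$$\Gamma=\sum_i\log\frac{J_iJ_i'}{J_i^k}+\frac12\sum_{j,\pm}\Big(mv_j\big((k_j^\pm)^2U_j^\pm-\kappa_j^2\big)-n_j\log U_j^\pm\Big).$$

*The parameters $k$ may depend on $q$.*

*Proof.* By (A3), at a cost $e^{Cm^{2/3}}$ we may make three changes in $W$. We delete $\kappa_j\langle z_j,g_j\rangle$, replace $\|g_j\|^2$ by $mv_j$, and replace $\Pi_j$ by the projection onto $e_1^\perp$.

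The components of $A_j^\top g_j^\pm$ along $u_j^\pm$ then contribute the factors $\exp(-\langle z_j^\pm,g_j^\pm\rangle^2/(2S_j^\pm))$. Given $(z,z',y)$, integrating the $n_j$ directions orthogonal to $e_1,u_j,u_j'$ contributes

$$\Big((1+\|g_j^+\|^2)(1+\|g_j^-\|^2)-\langle g_j^+,g_j^-\rangle^2\Big)^{-n_j/2}.$$

By (A3), $|\langle g_j^+,g_j^-\rangle|\le1$, while the product is at least $m$. Deleting the inner product thus costs a constant factor.

The density of $q_j$ is at most $C\sqrt n\,(S_j^+S_j^-)^{n_j/2}(1-q_j^2)^{-1/2}$, and the last factor is integrable. Together with the prefactors in $W$, these terms give $\prod_\pm(U_j^\pm)^{-n_j/2}$, up to a power of $m$.

Finally, change variables from $(z,z')$ to $(\xi,\xi')$. This divides by $\prod_iJ_i^k$. For each $(j,\pm)$, suppressing indices, it also multiplies by $\exp((2k\langle z,g\rangle+k^2\|g\|^2)/(2S))$. The bound $2k\langle z,g\rangle-\langle z,g\rangle^2\le k^2$ gives the result. ∎

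We use the lemma with two conventions. First, $\mathcal E$ includes every consequence of admissibility for $(q,z,z',y)$ that we invoke. Second, we let $k$ depend on $U$. To justify this, partition the four quantities $1+\|g_j^\pm\|^2\in[1,3m]$ into cells of ratio $1+1/m$, and fix $k$ on each cell. There are polynomially many cells, and rounding changes each exponent below by $O(1)$.

Put $\rho=\epsilon^{1/10}$.

### C.2 Distant pairs

Suppose $S_1^-,S_2^-\ge\rho$, so that $|q_j|\le1-\rho$. Take $k_j^\pm=\kappa_j$. Then $J_i^k=J_iJ_i'$, and each of $z,z'$ follows the model of Section 3.1. Let

$$\Delta_j=q_j-\frac{\langle g_j,g_j'\rangle}{mv_j},\qquad D_j=n_j-mv_j\kappa_j^2=\frac{M_1M_2}M-\eta n+O(\epsilon n).$$

Thus $D_j\asymp n$ and $D_1-D_2=O(\epsilon n)$. By (A3),

$$U_j^\pm-1=\mp\Delta_j/(1\pm q_j)+O(m^{-1/3}/\rho),$$

and $U_j^\pm\gtrsim\rho$ by (7). The inequality $-\log U\le1-U+(U-1)^2/U$ gives

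$$\Gamma\le-\sum_j\frac{D_jq_j\Delta_j}{1-q_j^2}+Cn\rho^{-3}\|\Delta\|^2+Cm^{2/3}.\tag{8}$$

Given $t$, the function $g_j$ is odd in $\xi$. Its Hermite expansion yields

$$R_j(q_1,q_2):=\mathbb Eg_jg_j'/v_j=\sum_{a+b\text{ odd}}c_{ab}q_1^aq_2^b,\qquad c_{ab}\ge0,\quad\sum c_{ab}=1 .$$

By (4), $\mathbb E(g_j+\operatorname{sign}(t)\xi_{\bar j})^2\lesssim\epsilon$. So the coefficient of $q_{\bar j}$ is $1-O(\epsilon)$, and $R_j-q_{\bar j}$ is $O(\epsilon/\rho)$-Lipschitz on the range considered.

The coefficients of degree at least three have total mass $\gtrsim\epsilon$. Indeed, $t\in[1,2]$ has probability $\asymp\epsilon$. Uniformly in such $t$, the function $g_j$ tends in $L^2$ to $\operatorname{sign}(\xi_1\xi_2-t)\xi_{\bar j}$ as $\epsilon\to0$, and this limit stays a positive distance from the linear functions.

Write $\bar q=(q_1+q_2)/2\ge0$, $\alpha=q_1-q_2$ and $\zeta=\Delta-\mathbb E\Delta$. The preceding facts give

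$$\mathbb E\Delta_j=(-1)^{j+1}\alpha+\mu_j+O(\epsilon|\alpha|/\rho),\qquad c\epsilon\bar q(1-\bar q^2)\le\mu_j\le C\epsilon\bar q,\tag{9}$$

where $\mu_j=\bar q-R_j(\bar q,\bar q)$.

Substitute this in (8), using $q_j/(1-q_j^2)=\bar q/(1-\bar q^2)+O(|\alpha|/\rho^2)$ and $D_1-D_2=O(\epsilon n)$. We obtain

$$\begin{aligned}\Gamma-Cm^{2/3}&\le-c\epsilon n\bar q^2+Cn\rho^{-3}\big(\alpha^2+\epsilon^2\bar q^2+\bar q\|\zeta\|+\|\zeta\|^2\big)\\&\le-\tfrac c2\epsilon n\bar q^2+Cn\rho^{-3}\alpha^2+C\epsilon^{2/5}m\|\zeta\|^2 .\end{aligned}\tag{10}$$

Admissible pairs have $\|\zeta\|\le C$. In that range, Bernstein's inequality gives $\mathbb P(\|\zeta\|\ge x)\le4e^{-cmx^2}$. So the exponential of the last term in (10), restricted to this range, has bounded second moment.

If $|\alpha|\le C_2\epsilon\bar q+m^{-1/3}$, for a large constant $C_2$, the $\alpha^2$ term is absorbed by the negative term and the error $Cm^{2/3}$. Otherwise, consider

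$$\Upsilon=\sum_i(\lambda_i-\lambda_i')z_{1,i}'z_{2,i}=\langle z_1',g_1\rangle-\langle z_2,g_2'\rangle .$$

By (A3), admissible pairs have $|\Upsilon|\le4\sqrt m$. On the other hand, $\mathbb E\xi_j'g_j=q_j\kappa_jv_j$ in each row. So (9) gives

$$|\mathbb E\Upsilon|=m|\kappa_1v_1\mathbb E\Delta_1-\kappa_2v_2\mathbb E\Delta_2|\gtrsim m\epsilon|\alpha|\gg\sqrt m .$$

By (4), the $p$-th absolute moment of each summand is at most $\epsilon C^pp!$. Bernstein's inequality yields $\mathbb P(|\Upsilon|\le4\sqrt m)\le2e^{-cn\alpha^2/\epsilon}$. After Cauchy–Schwarz, this absorbs the $\alpha^2$ term in (10).

Distant pairs therefore contribute at most $e^{Cm^{2/3}}$.

### C.3 Nearby pairs

Suppose $\min_jS_j^-<\rho$, and put $S=S_1^-+S_2^-$.

**Claim 2.** *Apart from pairs of expected mass at most $e^{-n}$, we have $U_1^-,U_2^-\ge L^{-C}$.*

*Proof.* Take $k_2^\pm=0$ and $k_1^\pm=\kappa_1(U_1^\pm)^{-1/2}$. For each of $u$ and $u'$, choose $n$ firm indices. At these indices,

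$$P(\kappa;z_i)/P(\bar k;z_i)\le L^C\kappa_1/\bar k_1 .$$

At the other $O(\eta n)$ active indices, the ratio is at most $1+\|z_i\|^2/\tau$. Their product is at most $e^{C\eta Ln}$, by the AM–GM inequality and (R1).

Lemma 2.2 now gives $\prod_iJ_iJ_i'/J_i^k\le L^{Cn}(U_1^+U_1^-)^{n/2}$. Since $U_j^+\asymp1$,

$$e^\Gamma\le L^{Cn}(U_1^-/U_2^-)^{n_2/2}.$$

The same argument applies with the blocks exchanged. So we may assume $L^{-C}\le U_1^-/U_2^-\le L^C$. Finally, $U_1^-U_2^-\ge1/2$ by (7). ∎

For the remaining pairs, take

$$k_j^+=\kappa_j(U_j^+)^{-1/2},\qquad k_j^-=\omega_j\kappa_j(U_j^-)^{-1/2},$$

with $\omega_j\asymp1$ to be chosen. By Claim 2, all four parameters are $\widetilde O(\epsilon)$. The weighted AM–GM inequality gives

$$(1+\tau\|z\|^2)\frac{P(\bar k;z)}{P(\kappa;z)}\ge\frac{P(\bar k+\tau^2;z)}{P(\kappa;z)}\ge\prod_j\Big(\frac{\bar k_j+\tau^2}{\kappa_j}\Big)^{\theta_j}.$$

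There are $O(n)$ active indices and $O(\epsilon m)$ indices with $\lambda\ne\lambda'$. Lemma 2.2 and (A2) therefore imply

$$\sum_i\log\frac{J_iJ_i'}{J_i^k}\le m\sum_\pm(k_1^\pm k_2^\pm-\kappa_1\kappa_2)+2\sum_jM_j\log\frac{\kappa_j}{\bar k_j+\tau^2}+\widetilde O(\epsilon n).$$

Split $M_j=n_j+\eta n$. In the part with $n_j$, drop $\tau^2$; this part then cancels the logarithms of $U$ in $\Gamma$. We are left with

$$\begin{aligned}\Gamma\le{}&m\kappa_1\kappa_2(\gamma_++\omega_1\omega_2\gamma_--2)+\frac12\sum_j\big(m\kappa_j^2(\omega_j^2-1)-n_j\log\omega_j^2\big)\\&+\eta n\min\{-\log(\omega_1\omega_2\gamma_+\gamma_-),\,CL\}+\widetilde O(\epsilon n).\end{aligned}\tag{11}$$

To control $\gamma_-$, note that (7) gives

$$\gamma_-^{-2}\ge1-C\epsilon L+\frac{\|g_1^-\|_T^2}{4mS}.\tag{12}$$

**Claim 3.** *If $S\le\epsilon^{3/2}$, then $\|g_1^-\|_T^2/(mS)\ge L^{-C}\epsilon^2/\max\{S,\tau^2\}$.*

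*Proof.* Here $\|Z-Z'\|_F^2\asymp S$. By (A4), at least $\eta n/10$ firm indices have $|\lambda_i-\lambda_i'|\ge L^{-C}\min\{1,\sqrt S/\tau\}$. Write

$$\sqrt2\,g_1^-=(\lambda-\lambda')z_2+\lambda'(z_2-z_2').$$

On the firm indices, the first term has norm at least $L^{-C}\sqrt n\min\{1,\sqrt S/\tau\}$. By (R2), the second has norm $O(\sqrt{nLS})$, which is negligible in comparison. ∎

**The total mass.** Take $\omega_j=1$. The minimum in (11) is at most $CL\sum_\pm(1-\gamma_\pm)_+$. Since $\eta L$ is small and $m\kappa_1\kappa_2\asymp n$,

$$\Gamma\le-cn(1-\gamma_-)_++\widetilde O(\epsilon n).$$

Thus $\Gamma\le0$ when $\gamma_-\le1-\epsilon^{0.97}$.

Suppose instead that $\gamma_->1-\epsilon^{0.97}$. Then $\|g_1^-\|_T^2\lesssim\epsilon^{0.97}mS$ by (12), and Claim 3 forces $S>\epsilon^{3/2}$. Claim 2 also gives $U_j^-\le L^C$, so (7) implies $S\le L^C\rho$. Consequently

$$\|g_1^-\|_T^2\le L^C\epsilon^{1.02}m\sqrt S.\tag{13}$$

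We show that (13) is unlikely under $\mathbb P_q^k$. Consider the event, for one row, that

- $\xi_j'\in[1,2]$ and $(\xi_j-\xi_j')/(S_j^-)^{1/2}\in[1,2]$ for both $j$, and
- $t$ lies in the middle half of $[\xi_1'\xi_2',\,\xi_1\xi_2]$.

It has probability $\gtrsim\epsilon\sqrt S$. On this event, $(z,z')$ is within $\widetilde O(\epsilon)\ll\sqrt S$ of $(\xi,\xi')$. Hence $\lambda=1$, $\lambda'=-1$ and $g_1^-\ge1$, and the row belongs to $T$.

By Chernoff's bound, (13) has probability at most $e^{-cm\epsilon\sqrt S}\le e^{-n}$, while $\Gamma\le\widetilde O(\epsilon n)$. Together with Section C.2, this proves the first assertion of the proposition.

**The mass of close pairs.** If $\|Z-Z'\|_F\le4\delta$, then $S\le\epsilon^3$. Claim 3 and (12) give $\gamma_-\le1/L$. Take $\omega_j^2=n/n_j$ in (11), and use $m\kappa_j\kappa_l=n_jn_l/n+O(\eta n)$. Then

$$\Gamma\le-\frac{n_1n_2}n+\frac12\Big(n-\frac{n_1^2+n_2^2}n\Big)-\Sigma+\frac{Cn}L=-\Sigma+\frac{Cn}L .$$

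The pairs discarded in Claim 2 have mass at most $e^{-n}\le e^{-\Sigma}$. This proves the second assertion. ∎

## D Proof of Theorem 4.1

In this appendix, $h=e^{-\sqrt d}$, $\tau=h^3$, $t_i=y_i$ and $p=\lfloor\eta n\rfloor$. Thus $\tau$ is smaller than any prescribed negative power of $m$. Put $\bar Z=\bar w\bar x^\top$. For $w=(w_1,w_2)\in\mathbb R^d$, let $z_j=A_jw_j$, let $I$ be the set of active indices, and define

$$\Phi(w)=\sum_i\psi(z_{1,i}z_{2,i}-y_i)+\frac\tau2\|w\|^2 .$$

Let $\mathcal G$ be the event that

- the data are regular,
- $\min_i|y_i|\ge m^{-3}$, and
- $\sigma_{\min}((A_j)_{I'})\ge1/m$ for both $j$ whenever $|I'|=d-p$.

By Lemma 2.1, the last condition fails with probability at most $e^{CnL}m^{-cn}$. Hence $\mathbb P(\mathcal G)\ge1-1/(2m)$.

On $\mathcal G$, fewer than $d$ entries of $z_j$ have size below $m^{-2}\|w_j\|$. So $f_S(Z)\le C$ implies $\|Z\|_F\le m^C$ for $Z\in\mathcal M$. Define

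$$\Omega=\big\{w:\ \|w\|\le m^C,\ \ \big|\|w_1\|-\|w_2\|\big|\le m\tau,\ \ \|w_1w_2^\top-\bar Z\|_F\ge\sqrt\tau\big\}.$$

**Claim 4.** *Assume $\mathcal G$, and let $O$ be a well of depth $h$ that does not contain $\bar Z$. For every $\|\omega\|\le m\tau^2$, the function $\Phi-\langle\omega,\cdot\rangle$ has a local minimizer $w\in\Omega$ with $w_1w_2^\top\in O$.*

*Proof.* Let $Z_*\in O$ minimize $f_S$ on $\overline O$. By convexity along the line $\mathbb RZ_*$, we have $f_S(Z_*)\le f_S(0)\le C$. Thus $\|Z_*\|_F\le m^C$.

Let $w$ minimize the coercive function $\Phi-\langle\omega,\cdot\rangle$ subject to $w_1w_2^\top\in\overline O$. Comparison with a balanced factorization of $Z_*$ gives $f_S(w)\le f_S(Z_*)+m^C\tau$. Hence $w_1w_2^\top\in O$, the point $w$ is a local minimizer, and $\|w_1\|\|w_2\|\le m^C$.

Stationarity gives $\tau(\|w_1\|^2-\|w_2\|^2)=\langle\omega_1,w_1\rangle-\langle\omega_2,w_2\rangle$. The first two conditions in $\Omega$ follow. If the third failed, a short path in $\mathcal M$ would join $w_1w_2^\top$ to $\bar Z$ with $f_S\lesssim\sqrt\tau\ll h$ throughout. Such a path cannot cross $\partial O$, a contradiction. ∎

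Let $\varphi$ be the density of $N(0,\tau^4I_d)$. The map $\nabla\Phi$ is locally Lipschitz, and it is smooth outside a closed null set. As in the Alexandrov–Bakelman–Pucci argument, the area formula gives, on $\mathcal G$,

$$\mathcal N(h)\le1+2\int_\Omega\varphi(\nabla\Phi)\det(\nabla^2\Phi)\,\mathbf 1\{\|\nabla\Phi\|\le m\tau^2,\ \nabla^2\Phi\succeq0\}\,dw.\tag{14}$$

On $\mathcal G$, the integrand is at most $\tau^{-4d}$. Also, every active index has $m^{-C}\le|z_{j,i}|\le m^C$.

**Claim 5.** *For fixed $w\in\Omega$, we have $\mathbb P\big(\mathcal G,\ \nabla^2\Phi\succeq0,\ |I|\notin[d-p,40d]\big)\le\tau^{5d}$.*

*Proof.* We have $\mathbb P(|a_i^\top Xb_i|\le\tau)\lesssim(\tau/\|X\|)^{1/2}$ for any fixed $X\ne0$. So each index is active with probability $O(\tau^{1/4})$, and $\mathbb P(|I|>40d)\le\tau^{6d}$.

For the other case, fix a set $I'$ of size $d-p$ that is to contain $I$, and fix signs $\lambda_i$ outside $I'$. There are at most $3^m$ choices. Condition on $A_2$ and $(A_1)_{I'}$, assuming the parts of $\mathcal G$ that concern them. Let $D$ be diagonal, with entries $z_{1,i}/z_{2,i}$ at the active indices of $I'$ and $1$ at the others.

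Choose a $p$-dimensional space of solutions of $(A_1)_{I'}x_1+D(A_2)_{I'}x_2=0$. On this space, $m^{-C}\le\|x_1\|/\|x_2\|\le m^C$. If $I\subset I'$ and the chosen signs are the true ones, the Hessian form on this space is

$$2x_1^\top A_1^\top\operatorname{diag}(\lambda)A_2x_2+\tau\|x\|^2 .$$

Take a basis $x^1,\dots,x^p$ that is orthogonal for both $\|x_1\|^2$ and $\|x_2\|^2$, scaled so that $\|x_1^l\|\|x_2^l\|=1$. The matrix of the form is $H=H_0+H_1$. Here $H_0$ comes from $I'$ and the ridge term; it is fixed by the conditioning, and $\operatorname{tr}H_0\lesssim pnL$. The rest is

$$(H_1)_{ll'}=r_{ll'}Y_{ll'}+r_{ll'}^{-1}Y_{l'l},\qquad r_{ll'}=\|x_1^l\|\|x_2^{l'}\|,$$

where $Y$ is a centered Gaussian array with covariance between $m/2$ and $2m$ times the identity. In law, $H_1$ is therefore $\sqrt{m/2}\,(G+G^\top)$ plus an independent matrix, with $G$ standard Gaussian.

The nuclear norm of $G+G^\top$ has mean $\asymp p^{3/2}$ and is $O(\sqrt p)$-Lipschitz in $G$. Gaussian concentration and Anderson's inequality give $\|H\|_*>c\sqrt m\,p^{3/2}$, except with probability $e^{-c'p^2}$.

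Moreover, $\operatorname{tr}H_1$ has variance $O(mp)$, and $pnL\ll\sqrt m\,p^{3/2}$. So $\operatorname{tr}H<c\sqrt m\,p^{3/2}$, except with probability $e^{-c'p^2}$. These two bounds exclude $H\succeq0$. Finally, $2\cdot3^me^{-c'p^2}\le\tau^{6d}$ by (1). ∎

By Claim 5, we may restrict the integrand in (14) to $d-p\le|I|\le40d$. This changes its expected integral on $\mathcal G$ by at most $1$. On the remaining event,

$$\|w_j\|\ge m^{-C},\qquad\|g_j\|^2=m\|w_{\bar j}\|^2(1+O(\epsilon)),\qquad\|A_j^\top g_j\|\le m^C\tau.\tag{15}$$

Fix $w$. Let $\sigma_j$ be the distance from $w_j$ to $\mathbb Re_1$, which is positive for almost every $w$. Let $\Pi_j$ project onto $\{e_1,w_j\}^\perp$, a space of dimension $r_j=d_j-2$. Put

$$k_j=\kappa_j\sigma_j/\|w_{\bar j}\|\le2\kappa_j .$$

We first condition on $\beta$ and $z$.

**The gradient.** Bound the four directions outside the ranges of the $\Pi_j$ by the maximum of the density, which costs $\tau^{-8}$. The remaining factors of $\varphi(\nabla\Phi)$ depend only on the vectors $\Pi_jA_j^\top g_j$. Their conditional mean is at most $\prod_j(2\pi\|g_j\|^2)^{-r_j/2}$.

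**The determinant.** We have $0\preceq\nabla^2\Phi\preceq\tau^{-1}B^\top B+3m\,\mathrm{Id}$, where $B$ has rows $(z_{2,i}a_i,z_{1,i}b_i)$ for $i\in I$. Form $\widetilde B$ by deleting the same four directions and resampling the component of $A_j\Pi_j$ along $g_j$. By interlacing, replacing $B$ with $\widetilde B$ costs a factor $\tau^{-C}$ in the determinant bound.

The matrix $\widetilde B$ has independent centered Gaussian entries, and it is independent of the vectors $\Pi_jA_j^\top g_j$. The Cauchy–Binet formula gives

$$\mathbb E\det(\tau^{-1}\widetilde B^\top\widetilde B+3m\,\mathrm{Id})=\sum_{R_1,R_2}\prod_j\frac{r_j!\,(3m)^{r_j-|R_j|}}{(r_j-|R_j|)!}\prod_{i\in R_j}\frac{z_{\bar j,i}^2}\tau,$$

where the sum is over disjoint $R_1,R_2\subset I$ with $|R_j|\le r_j$.

Put $\pi_i=P(k;z_i)-1$ and $b=3m(k_1+k_2)$. Grouping by $R=R_1\cup R_2$, and writing $l=d-4-|R|\ge0$, bounds the sum by

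$$\prod_j\frac{r_j!}{k_j^{r_j}}\;\sum_R\frac{b^l}{l!}\prod_{i\in R}\pi_i .$$

Let $x=\max\{1,b/p\}$. Then $b^l/l!\le e^px^l$ and $l\le p+|I\setminus R|$. So the sum over $R$ is at most $(ex)^p\prod_{i\in I}(x+\pi_i)$. If $x>1$, then $x/\pi_i\le m^C\tau$. In either case, the sum over $R$ is at most $e^{Cn/L}\prod_iP(k;z_i)$.

**Averaging over $z$.** Given $\beta$, the vector $\hat z_j=z_j-\langle w_j,e_1\rangle\beta_j$ is $N(0,\sigma_j^2\,\mathrm{Id})$. Lemma 2.2, with parameters $k$, yields the identity

$$\mathbb E\Big[\prod_iJ_i\;\exp\Big(-\sum_j\frac{2k_j\langle\hat z_j,g_j\rangle+k_j^2\|g_j\|^2}{2\sigma_j^2}\Big)\Big]=1 .$$

By (15), the sum in the exponent is $m(\kappa_1^2+\kappa_2^2)/2+O(\epsilon n)$. Since $k_1k_2\le\kappa_1\kappa_2$, we also have $\prod_iP(k;z_i)\le e^{m\kappa_1\kappa_2+O(\epsilon n)}\prod_iJ_i$. Restricted to the values of $(\beta,z)$ allowed by these conditions, the mean of $\prod_iP(k;z_i)$ is therefore at most

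$$\exp\big(m(\kappa_1+\kappa_2)^2/2+O(\epsilon n)\big)=e^{M/2+O(\epsilon n)}.$$

Combining the three estimates, the restricted integrand in (14) has expectation at most

$$e^{n/2+Cn/L}\prod_j\frac{r_j!}{(2\pi m\kappa_j^2\sigma_j^2)^{r_j/2}} .$$

In polar coordinates on $e_1^\perp$, the integral of $\sigma_j^{-r_j}$ over $\|w_j\|\le m^C$ is at most $m^C(2\pi e/r_j)^{r_j/2}$. Stirling's formula now gives

$$\mathbb E[\mathcal N(h)\mathbf 1_{\mathcal G}]\le e^{Cn/L}\prod_j\Big(\frac{r_j}{m\kappa_j^2}\Big)^{r_j/2}\le e^{\Sigma+Cn/L}.$$

Markov's inequality completes the proof. ∎
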